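# The Smallest Reconstruction Error That Can Be Validated When the Noise Variance Is Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal is observed in white Gaussian noise of unknown variance $\sigma^2$. We ask how small an upper bound on the reconstruction error can be if it must hold, with high probability, for every signal and every variance in a given range. The asymptotic answer is found for every signal model in which the error of the posterior mean converges in probability to a constant $\mu\sigma^2$ with $\mu<1$. It is the maximum of $t(1-tI)$ over the variances $t$ in the range that the data cannot refute, where $I$ is the Fisher information per sample. If nothing is known about the variance and $\mu\le 1/2$, the answer is $\sigma^2/(4(1-\mu))$, whatever the structure of the model.**

**For stationary ergodic signals, the limit is attained by one randomized method that knows neither the model nor the variance. The corresponding limit for subspace selection is found for independent, identically distributed coefficients of finite variance.**

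***Index Terms*—Confidence ball, Fisher information, reconstruction error, signal denoising, unknown noise variance.**

## I. Introduction

A denoising method is more useful when it reports how far its estimate may be from the noiseless signal. For white Gaussian noise of known variance, this problem is well understood. The error can be estimated without bias [2], and confidence balls that are valid for all signals can be built around adaptive estimates [3]–[5].

Beheshti and Dahleh [1] base their denoising method on such bounds. They bound the reconstruction error in each subspace, convert the result into a description length of the noiseless data, and select the subspace with the smallest upper bound. When only a range of variances is available, they minimize over the variance as well. The probabilities attached to their bounds, however, are computed for a known variance. This raises the question studied here: *what is the smallest bound that keeps its probability when the variance is unknown?*

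Substituting an estimate of the variance does not settle the question. Consistent estimators need a restriction on the signal, such as sparsity [7] or a known distribution [8]. Without one, part of the noise can always be regarded as signal. Baraud [6] showed that uncertainty about the variance therefore forces a nonvanishing bound, and he determined its order of magnitude for signals in given subspaces.

In this paper, the exact asymptotic value of the bound is determined. The signal model may have any dependence structure, provided that the error of its posterior mean converges in probability to $\mu\sigma^2$ with $\mu<1$. The model serves only to measure the size of the bound. Validity is required for every signal.

With no information on the variance, the answer changes its form at $\mu=1/2$. Up to this point it is $\sigma^2/(4(1-\mu))$. Thus no more than 6 dB of noise reduction can be validated, even for a signal that can be recovered perfectly. Above this point the answer also depends on the largest variance that is compatible with the data. For bounded stationary ergodic signals with $\mu\ge1/2$, ignorance of the variance asymptotically costs nothing.

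Section II states the problem, and Section III reviews related methods. Section IV gives a bound that is valid at every data length. Section V finds the optimal value, and Section VI attains it universally for stationary ergodic signals. Section VII treats subspace selection, Section VIII gives examples, and Section IX concludes.

## II. Validation With an Unknown Noise Variance

Let $\gamma_t$ denote the law of white Gaussian noise of variance $t$, in any dimension. The observed data are

$$y=\bar y+w\in\mathbb R^N,\qquad w\sim\gamma_t. \tag{1}$$

Their law is denoted by $P_{\bar y,t}$. The variance is known only to lie in $\mathcal T=[t_-,t_+]$, where $0\le t_-\le t_+\le\infty$. The reconstruction error of an estimate $\hat y$ is

$$z(\hat y)=\frac1N\|\hat y-\bar y\|^2. \tag{2}$$

A *validated denoiser of level $\alpha$* is a measurable, possibly randomized, map $y\mapsto(\hat y,U)$ such that

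$$P_{\bar y,t}\{z(\hat y)\le U\}\ge1-\alpha\quad\text{for all }\bar y\in\mathbb R^N\text{ and all }t\in\mathcal T\cap(0,\infty). \tag{3}$$

The value $U=\infty$ is allowed.

To measure the size of $U$, draw a signal $\bar Y$ from a law $\pi_N$ on $\mathbb R^N$, and add independent noise $W$ of fixed variance $\sigma^2\in\mathcal T\cap(0,\infty)$. We write $P$ for probability under this model, and $p_N=\pi_N*\gamma_{\sigma^2}$ for the density of $Y=\bar Y+W$. Let $h_t$ be the posterior mean of $\bar Y$ when the noise variance is $t$. Our only assumption on the model is

$$z(h_{\sigma^2}(Y))\to\mu\sigma^2\ \text{ in probability, for some }\mu<1. \tag{4}$$

A deterministic sequence of signals satisfies (4) with $\mu=0$. Define

$$I=\frac{1-\mu}{\sigma^2}. \tag{5}$$

Since $h_{\sigma^2}(y)=y+\sigma^2\nabla\log p_N(y)$ and the errors in (4) are uniformly integrable, $I$ is the limit of the Fisher information per sample, $N^{-1}E\|\nabla\log p_N(Y)\|^2$.

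The *smallest validated error* $V$ is the infimum of the numbers $u$ for which there are validated denoisers of levels $\alpha_N\to0$ with $P\{U\le u\}\to1$.

## III. Existing Methods

The closest result is that of Baraud [6, Sec. 3]. If the variance lies in $[(1-\eta)t_+,t_+]$, the normalized squared radius of a confidence ball is at least a constant times $\max\{\eta,N^{-1/2}\}t_+$. He attains this order for signals in given subspaces of small dimension. The constants do not match, and the dependence on a general signal model is not determined.

Two other works handle an unknown noise level without providing confidence bounds. Gemelos, Sigurjónsson, and Weissman [10] denoise discrete data against the worst source and channel that are consistent with the output. Tachella, Davies, and Jacques [9] impose zero expected divergence and obtain the estimate $y+\nabla\log p_N(y)/I$. When the variance is unrestricted and $\mu\le1/2$, the best validated estimate turns out to take a step of half that length.

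We borrow two tools. The first is to probe a denoiser with added noise [11], in the exact Gaussian form used for known variance in [12] and [13]. The second is one-sided inference on the largest Gaussian component of a distribution [14], [15].

## IV. A Validated Denoising Method

### A. Probing a Denoiser

Let $g$ be any measurable, possibly randomized, denoiser. Let $\delta>0$, and draw $\xi\sim\gamma_1$ independently. Define

$$y'=y+\sqrt\delta\,\xi,\qquad e=\frac{y'-g(y')}{\|y'-g(y')\|},\qquad D=\frac{\langle e,\xi\rangle}{\sqrt{N\delta}}. \tag{6}$$

If $y'=g(y')$, take a fixed unit vector for $e$. The statistic $D$ is computed without the variance.

*Lemma 1:* Under $P_{\bar y,t}$,

$$\frac{\langle e,w\rangle}{\sqrt N}=tD+\sqrt{\frac{t+t^2/\delta}{N}}\;Z, \tag{7}$$

where $Z$ is standard Gaussian.

*Proof:* The vector $w-t\xi/\sqrt\delta$ has law $\gamma_{t+t^2/\delta}$. It is uncorrelated with $w+\sqrt\delta\,\xi$, and hence independent of $e$. Take its inner product with $e$. ♢

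### B. The Estimate and Its Bound

Apply (6) to $M$ candidates $(g_j,\delta_j)$, using the same $\xi$, and set

$$\epsilon=\sqrt{\frac2N\log\frac{M+1}{\alpha}},\qquad\rho=(1+2\epsilon)^2,\qquad d_j=D_j-\frac{\epsilon}{\sqrt{\delta_j}}. \tag{8}$$

Let $j^*$ maximize $d_j$, and put $\hat I=(\max\{d_{j^*},0\}/\rho)^2$.

Let $\hat{\mathcal T}$ be a nonempty closed interval of variances, which may depend on the data. Let $\tau$ be its point nearest to $1/(2\hat I)$. The method reports

$$\hat y=y-\tau\sqrt{N\hat I}\;e_{j^*},\qquad U=\rho\sup_{t\in\hat{\mathcal T}}t(1-t\hat I). \tag{9}$$

If $\hat I=0$, we take $\hat y=y$.

*Theorem 1:* For every $N$, $\bar y$, $t>0$, and choice of candidates,

$$P_{\bar y,t}\{z(\hat y)>U,\ t\in\hat{\mathcal T}\}\le\alpha.$$

In particular, the choice $\hat{\mathcal T}=\mathcal T$ gives a validated denoiser of level $\alpha$.

*Proof:* Consider the event that $\|w\|\le\sqrt{Nt}\,(1+\epsilon)$ and $Z_j\ge-\epsilon\sqrt N$ for all $j$. By Gaussian concentration, it fails with probability at most $(M+1)e^{-N\epsilon^2/2}=\alpha$.

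On this event, (7) gives $\langle e_j,w\rangle/\sqrt N\ge td_j-\epsilon\sqrt t$. Therefore, for all $j$ and all $\lambda\ge0$,

$$\begin{aligned}z(y-\sqrt N\lambda e_j)&\le t(1+\epsilon)^2-2\lambda td_j+2\epsilon\lambda\sqrt t+\lambda^2\\&\le\rho(\lambda^2+t)-2\lambda td_j.\end{aligned} \tag{10}$$

If $\hat I=0$, take $\lambda=0$. Otherwise, take $j=j^*$ and $\lambda=\tau\sqrt{\hat I}$. The right side of (10) becomes

$$\rho\big[\tau(1-\tau\hat I)+(t-\tau)(1-2\tau\hat I)\big].$$

Since $\tau$ maximizes the concave function $t(1-t\hat I)$ on $\hat{\mathcal T}$, the second term is nonpositive for $t\in\hat{\mathcal T}$. ♢

No smoothness of $g_j$ is needed. A candidate may include a best basis search over a library of any size.

### C. Size of the Bound

Pinsker's inequality shows that, for $t'/t$ near one,

$$\|\gamma_{t'}-\gamma_t\|_{\rm TV}=O\big(\sqrt N\,|t'/t-1|\big). \tag{11}$$

We use $\delta\asymp N^{-3/4}$. Then the added noise changes the law of the data by only $O(N^{-1/4})$, while the last term of (7) is $O_P(N^{-1/8})$. Write $D_+=\max\{D,0\}$.

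*Lemma 2:* Fix $t>0$ and let $\delta\asymp N^{-3/4}$. Under $P_{\bar y,t}$, uniformly in $\bar y$ and $g$,

$$z(g(y'))\ge t-t^2D_+^2-o_P(1) \tag{12}$$

and

$$z(y'-\sqrt N\,tD_+e)=t-t^2D_+^2+o_P(1). \tag{13}$$

*Proof:* Put $w'=w+\sqrt\delta\,\xi$ and $B=\langle e,w'\rangle/\sqrt N$. Then

$$z(y'-\sqrt N\lambda e)=\|w'\|^2/N-2\lambda B+\lambda^2.$$

We have $\|w'\|^2/N=t+o_P(1)$ and $B=O_P(1)$. By (7), $B=tD+o_P(1)$. Setting $\lambda=tD_+$ gives (13). The estimate $g(y')$ corresponds to some $\lambda\ge0$, so minimizing over $\lambda\ge0$ gives (12). ♢

*Corollary 1:* Let the noise variance be $\sigma^2$, and let $\log(M/\alpha)=o(N^{1/4})$. Suppose that some candidate, whose index may depend on $N$, has $\delta_j\asymp N^{-3/4}$ and $z(g_j(Y))\le m\sigma^2+o_P(1)$ with $m<1$. Then

$$\hat I\ge(1-m)/\sigma^2-o_P(1).$$

*Proof:* By (11), the assumed error bound also holds for $g_j(Y')$. By (12), $D_j\ge\sqrt{1-m}/\sigma-o_P(1)$. Finally, $\epsilon/\sqrt{\delta_j}\to0$ and $\rho\to1$. ♢

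## V. The Smallest Validated Error

### A. Errors Below That of the Posterior Mean

The converse needs a bound in probability on how much an estimator can improve on the posterior mean. Related bounds are known in Bayesian inference, after a perturbation of the model or at points of differentiability [17], [18]. We need one at a prescribed variance. The proof uses a vector form of the derivative formula in [16].

*Lemma 3:* For any signal law, any noise variance $t>0$, and any possibly randomized estimator $g$,

$$E\big[z(h_t(Y))-z(g(Y))\big]_+\le3tN^{-1/4}.$$

*Proof:* In Appendix A. ♢

### B. Variances That the Data Can Refute

A variance $t$ is *refutable* if there are tests $\varphi_N:\mathbb R^N\to[0,1]$ such that

$$\sup_{\bar y}E_{\bar y,t}\,\varphi_N\to0\qquad\text{and}\qquad E\,\varphi_N(Y)\to1. \tag{14}$$

The same tests refute every larger variance, because the excess noise can be absorbed into $\bar y$. Let $t_*$ be the infimum of the refutable variances, with $t_*=\infty$ if there are none.

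We say that $p_N$ *factors at $t$* if $p_N=H*\gamma_t$ for some probability measure $H$. If this holds for all $N$, then $t$ is not refutable. It holds for every $t\le\sigma^2$, so $t_*\ge\sigma^2$. Put

$$\mathcal T_*=[t_-,\min\{t_+,t_*\}].$$

### C. The Optimal Value

*Theorem 2:* Under (4),

$$V=\max_{t\in\mathcal T_*}t(1-tI). \tag{15}$$

Moreover, the following hold for every fixed $\alpha\in(0,1)$.

(a) There is a validated denoiser of level $\alpha$, built from $\pi_N$ without knowledge of $\sigma$, for which $U\le\max_{t\in\mathcal T}t(1-tI)+o_P(1)$.

(b) Suppose that every $p_N$ factors at some fixed positive $t\in\mathcal T$, and let $u<t(1-tI)$. Then all validated denoisers of level $\alpha$ satisfy $\limsup P\{U\le u\}\le\alpha$.

*Proof:* In Appendix B. ♢

The converse shows that any denoiser which validates an error below $t(1-tI)$ can be turned into a test that refutes $t$. Thus the relevant variance is the least favorable of those that remain possible. In general, it differs from $\sigma^2$.

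*Corollary 2:* Assume (4) with $\mu\le1/2$, and put

$$\tau_0=\max\Big\{t_-,\ \frac{\sigma^2}{2(1-\mu)}\Big\}.$$

Then $V=\tau_0(1-\tau_0I)$. It is attained by the method in (a), and (b) applies to every $u<V$. In particular, if $t_-\le\sigma^2/(2(1-\mu))$, then

$$V=\frac{\sigma^2}{4(1-\mu)}. \tag{16}$$

*Proof:* The maximizer of $t(1-tI)$ on $\mathcal T$ is $\tau_0$, and $\tau_0\le\sigma^2$. ♢

In this regime an upper limit on the variance has no asymptotic value. Only a lower limit can help, and it must exceed $\sigma^2/2$ to do so.

## VI. Stationary Signals

The methods in Theorem 2 use the signal model. For stationary ergodic signals this knowledge is unnecessary, and $t_*$ can be identified.

### A. The Candidates

For each $k$, choose a countable, uniformly dense family of compactly supported continuous functions on $\mathbb R^{2k+1}$. Enumerate the union of these families as $f_1,f_2,\ldots$, and define

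$$g_j(y)_i=y_i-f_j(y_{i-k},\ldots,y_{i+k}). \tag{17}$$

Set $g_j(y)_i=y_i$ where the window does not fit. We use the first $M=N$ candidates, with $\delta_j=N^{-3/4}$.

### B. An Upper Bound on the Variance

Let $N\ge2$ and $L=\lceil\log N\rceil$. For $k\le L$, let $\chi_k$ be the empirical characteristic function of the $N-k+1$ windows $(y_i,\ldots,y_{i+k-1})$. Let $\|\cdot\|_k$ be the norm in $L^2(\mathbb R^k,\gamma_1)$.

Accept $t$ if, for every $k\le L$, there is a probability measure $H$ on $\mathbb R^k$ whose characteristic function $\hat H$ satisfies

$$\big\|\chi_k-\hat H e^{-t\|\omega\|^2/2}\big\|_k^2<\frac{2L^2}{\alpha(N-L+1)}. \tag{18}$$

Let $\bar t$ be the supremum of the accepted values. The method is (9), run at level $\alpha/2$, with

$$\hat{\mathcal T}=\big[t_-,\ \max\{t_-,\min\{t_+,\bar t\}\}\big]. \tag{19}$$

*Theorem 3:* Fix $\alpha\in(0,1)$. This method is a validated denoiser of level $\alpha$ for every $N\ge2$. If $\pi_N$ is the law of $N$ consecutive samples of a stationary ergodic process, then (4) holds, and

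$$t_*=\inf_k s_k,\qquad s_k=\sup\{t:p_k\text{ factors at }t\}. \tag{20}$$

The method satisfies $U\le V+o_P(1)$. Conversely, all validated denoisers of level $\alpha$ satisfy $\limsup P\{U\le u\}\le\alpha$ for every $u<V$.

*Proof:* In Appendix C. ♢

## VII. Subspace Selection

We now restrict the estimate to the form used in [1]. Fix an orthonormal basis and work with the coefficients in that basis. A *subspace selection* sets the coefficients in a data-dependent, possibly randomized, set $K$ to zero and keeps the others unchanged.

Let the noiseless coefficients be independent and identically distributed (i.i.d.) with finite variance. Then $t_*=s_1<\infty$. Let $Y_1$ denote one noisy coefficient, put $\psi=p_1'/p_1$, and define

$$V_S=\max_{t\in\mathcal T_*}\Big\{t-E\big[Y_1^2+2tY_1\psi(Y_1)\big]_-\Big\}, \tag{21}$$

where $[a]_-=\max\{-a,0\}$.

*Theorem 4:* Fix $\alpha\in(0,1)$. There is a validated subspace selection of level $\alpha$, using neither the signal law nor $\sigma$, for which $U\le V_S+o_P(1)$ under every such model. Conversely, all validated subspace selections of level $\alpha$ satisfy $\limsup P\{U\le u\}\le\alpha$ for every $u<V_S$.

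*Proof:* In Appendix D. ♢

*Corollary 3:* If the coefficient law is symmetric about zero and $t_-\le\sigma^2/2$, then $V_S\ge\sigma^2/2$. If also $\mu<1/2$, then $V<V_S$.

*Proof:* At $t=\sigma^2/2$, the bracket in (21) equals $Y_1E[\bar Y_1\mid Y_1]$. This is nonnegative for a symmetric law. The second claim follows from (16). ♢

Under these conditions, no rule for choosing the subspace can validate more than 3 dB of noise reduction.

## VIII. Examples

### A. A Fixed Signal

For a deterministic sequence of signals, $\mu=0$. If $t_-\le\sigma^2/2$, Corollary 2 gives the floor $\sigma^2/4$, even for a method designed for that very signal. If $t_-=(1-\eta)\sigma^2$ with $\eta\le1/2$, the floor is

$$V=\eta(1-\eta)\sigma^2.$$

This gives the exact size of the term of order $\eta$ in [6].

The experiment in [1, Sec. X-B] has $\sigma^2=1$ and considers variances between $0.65$ and $1.64$. For this range the asymptotic floor is $0.2275$. It exceeds the error $0.175$ actually obtained there.

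### B. Gaussian Signals

Let the signal be stationary and Gaussian with spectral density $S$. The Wiener error formula and the limit of the least eigenvalue of a Toeplitz matrix give

$$I=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{S(\omega)+\sigma^2},\qquad t_*=\sigma^2+\operatorname{ess\,inf}S.$$

For a zero-mean white signal of power $Q$ and an unrestricted variance, we obtain

$$V=\frac{Q+\sigma^2}{4},\qquad V_S=\frac{Q+\sigma^2}{2}.$$

### C. Bounded Signals

Let the signal be bounded, stationary, and ergodic. If $p_1$ factored at some $t>\sigma^2$, the signal would have a Gaussian component, which is impossible. Hence $t_*=\sigma^2$. For an unrestricted variance,

$$V=\begin{cases}\sigma^2/(4(1-\mu)),&\mu\le1/2,\\ \mu\sigma^2,&\mu\ge1/2.\end{cases}$$

In the second case, the validated error equals the Bayes error for a known model and a known variance.

## IX. Conclusion

Under (4), the smallest reconstruction error that can be validated with an unknown variance is determined by two numbers: the Fisher information per sample and the limit $t_*$ of the variances that cannot be refuted. The second number is irrelevant when the posterior mean removes at least half of the noise power.

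The proposed bounds are valid at every data length, but their optimality is asymptotic. We have not determined the best rates of convergence, and we make no claim of computational efficiency for the universal methods.

## Appendix A: Proof of Lemma 3

By scaling, take $t=1$. Put $\hat W=E[W\mid Y]$ and

$$R=h_1(Y)-\bar Y=W-\hat W,\qquad\Sigma=E[RR^T\mid Y].$$

Differentiation of the posterior mean gives $\nabla h_1(Y)=\Sigma$. Since $\|\Sigma\|\le E[\|W\|^2\mid Y]$, both $R$ and $\Sigma$ have all moments, whatever the signal law. In particular, $E\|R\|^4\le16E\|W\|^4\le48N^2$.

Given $\bar Y$, the gradient of $\|R\|^2$ with respect to $W$ is $2\Sigma R$. Gaussian integration by parts yields

$$E\big[\|R\|^2(\|W\|^2-N)\big]=2E[W^T\Sigma R]=2E\operatorname{tr}\Sigma^2.$$

The last step uses $W=\hat W+R$ and $E[R\mid Y]=0$. The Cauchy–Schwarz inequality now gives

$$E\operatorname{tr}\Sigma^2\le\tfrac12\sqrt{48N^2\cdot2N}\le5N^{3/2}.$$

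Write $g(Y)-h_1(Y)=\lambda v$, where $v$ is a unit vector. Then

$$\|g(Y)-\bar Y\|^2=\|R+\lambda v\|^2\ge\|R\|^2-\langle v,R\rangle^2.$$

The vector $v$ depends only on $Y$ and on independent randomness. Hence

$$E\langle v,R\rangle^2=E[v^T\Sigma v]\le(E\operatorname{tr}\Sigma^2)^{1/2}\le3N^{3/4}.$$

Division by $N$ completes the proof.

## Appendix B: Proof of Theorem 2

### A. Upper Bound

For $|j|\le N$, set

$$v_j=(1+N^{-3/4})^j,\qquad g_j=h_{v_j},\qquad\delta_j=v_jN^{-3/4}.$$

For large $N$, some $v=v_j$ satisfies $|v/\sigma^2-1|\le N^{-3/4}$. If the noise has variance $v$, Lemma 3 gives

$$z(h_v(Y))\le z(h_{\sigma^2}(Y))+o_P(1).$$

By (11), the same relation holds when the variance is $\sigma^2$. By (4) and Corollary 1, $\hat I\ge I-o_P(1)$, both for fixed $\alpha$ and for $\alpha=1/N$.

The function $\sup_{t\in\mathcal T}t(1-tI)$ is continuous and nonincreasing in $I>0$. Theorem 1 with $\hat{\mathcal T}=\mathcal T$ therefore proves (a). It also proves the upper bound in (15) when $t_*\ge t_+$.

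Suppose that $t_*<t_+$, and let $u$ exceed the right side of (15). Choose $t_1\in(t_*,t_+)$ such that $\max_{[t_-,t_1]}t(1-tI)<u$. Take tests that refute $t_1$. Use $\hat{\mathcal T}=[t_-,t_1]$ if the test rejects, and $\hat{\mathcal T}=\mathcal T$ otherwise.

By (14), $P_{\bar y,t}\{t\notin\hat{\mathcal T}\}\to0$ uniformly in $\bar y$ and $t\in\mathcal T$. Theorem 1 with $\alpha=1/N$ thus gives a level tending to zero. Under the model, the test rejects with probability tending to one, so $P\{U\le u\}\to1$.

### B. Lower Bound

Fix a positive $t\in\mathcal T$ and $u<t(1-tI)$. Choose $I'>I$ with $u<t(1-tI')$. Let $(g,U)$ be validated denoisers of levels $\alpha_N$. Apply them to $y'$, with $\delta=N^{-3/4}$, and form $D$ as in (6). Consider the test that rejects when

$$U(y')\le u\qquad\text{and}\qquad D_+^2\le I'. \tag{22}$$

First let the data have law $P_{\bar y,t}$. By (12), outside an event of uniformly vanishing probability, rejection implies $z(g(y'))>u\ge U(y')$. By (3) and (11), this has probability at most $\alpha_N+o(1)$. The test therefore has size at most $\alpha_N+o(1)$, uniformly in $\bar y$.

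Next let the data follow the model. The estimate $Y'-\sqrt N\sigma^2D_+e$ is a randomized function of $Y$. By (13), its error is $\sigma^2-\sigma^4D_+^2+o_P(1)$. By Lemma 3 and (4), this error is at least $\mu\sigma^2-o_P(1)$. Hence

$$D_+^2\le I+o_P(1).$$

Using (11) again, the test rejects with probability $P\{U(Y)\le u\}+o(1)$.

If $p_N$ factors at $t$, this rejection probability cannot exceed the size. This proves (b). In general, if $\alpha_N\to0$ and $P\{U\le u\}\to1$, the test refutes $t$.

Finally, let $u$ be smaller than the right side of (15). By continuity, there is a positive $t\in\mathcal T_*$ with $u<t(1-tI)$ and either $t\le\sigma^2$ or $t<t_*$. Such a $t$ is not refutable, so $u$ cannot be attained.

## Appendix C: Proof of Theorem 3

### A. Validity

Under $P_{\bar y,t}$, let $H$ be the empirical law of the windows of $\bar y$. Then $\hat He^{-t\|\omega\|^2/2}$ is the mean of $\chi_k$. Windows whose starting points differ by at least $k$ are independent. The left side of (18) therefore has mean at most $(2k-1)/(N-k+1)$.

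The sum of these means is at most $L^2/(N-L+1)$. By Markov's inequality, the true variance is accepted with probability at least $1-\alpha/2$. Theorem 1 now gives (3).

### B. Condition (4) and the Candidates

Extend the signal and the noise to two-sided processes. They are jointly stationary and ergodic, because the noise is i.i.d. and independent of the signal. Let $W_i^\infty$, $W_i^{[k]}$, and $W_i^{(N)}$ be the conditional means of $W_i$ given, respectively, the whole noisy process, $(Y_{i-k},\ldots,Y_{i+k})$, and $(Y_1,\ldots,Y_N)$.

By martingale convergence, $\eta_k=E(W_0^\infty-W_0^{[k]})^2\to0$. For $k<i\le N-k$ we have $E(W_i^\infty-W_i^{(N)})^2\le\eta_k$. For the other indices this quantity is at most $\sigma^2$. The ergodic theorem then gives, in probability,

$$z(h_{\sigma^2}(Y))=\frac1N\sum_i(W_i-W_i^{(N)})^2\to E(W_0-W_0^\infty)^2=:\mu\sigma^2.$$

Here $\mu<1$, since $E[W_0\mid Y_0]=-\sigma^2p_1'(Y_0)/p_1(Y_0)$ is not identically zero.

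The functions $f_j$ approximate each $W_0^{[k]}$ in mean square. Thus, for every $\eta>0$, a fixed candidate in (17) has error at most $(\mu+\eta)\sigma^2+o_P(1)$. Corollary 1 gives $\hat I\ge I-o_P(1)$.

### C. The Variance Bound

Each $s_k$ is finite, because factorization at $t$ implies $|\hat p_k(\omega)|\le e^{-t\|\omega\|^2/2}$. Fix $k$ and $t>s_k$. We claim that

$$\inf_H\big\|\hat p_k-\hat He^{-t\|\omega\|^2/2}\big\|_k>0. \tag{23}$$

Otherwise, a sequence $\hat H_n$ converges almost everywhere to $\hat p_ke^{t\|\omega\|^2/2}$. This limit is continuous and equals one at the origin. Lévy's truncation inequality shows that $(H_n)$ is tight. A weak limit then factors $p_k$ at $t$, which is a contradiction.

By the ergodic theorem, $\|\chi_k-\hat p_k\|_k\to0$ in probability. The right side of (18) tends to zero, both for fixed $\alpha$ and for $\alpha=N^{-1/2}$. Hence $t$ is rejected with probability tending to one. Acceptance of a variance implies acceptance of all smaller ones, so

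$$\bar t\le\inf_ks_k+o_P(1). \tag{24}$$

With $\alpha=N^{-1/2}$, these tests refute every $t>\inf_ks_k$. Every $p_N$ factors at every $t<\inf_ks_k$. This proves (20).

Substituting (24) and the bound on $\hat I$ into (9) gives $U\le V+o_P(1)$. For $u<V$, choose a positive $t\in\mathcal T_*$ with $u<t(1-tI)$ and either $t\le\sigma^2$ or $t<t_*$. Theorem 2(b) gives the converse.

## Appendix D: Proof of Theorem 4

### A. Lower Bound

Let $u<V_S$. Choose a positive $t\in\mathcal T_*$ at which $p_1$ factors and the expression in (21) exceeds $u$. The data can then be realized as i.i.d. coefficients of finite variance plus noise $W$ of variance $t$. In this realization,

$$Nz(\hat y)=\|W\|^2+\sum_{i\in K}(Y_i^2-2Y_iW_i).$$

Given $Y$ and the randomization, the $W_i$ are independent with means $-t\psi(Y_i)$. Replacing them by these means changes the sum by a centered variable whose second moment is at most $4NE[Y_1^2W_1^2]=O(N)$. Therefore,

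$$z(\hat y)\ge t-\frac1N\sum_i\big[Y_i^2+2tY_i\psi(Y_i)\big]_--o_P(1).$$

By the law of large numbers, $z(\hat y)>u$ with probability tending to one. Condition (3) gives $P\{U\le u\}\le\alpha+o(1)$.

### B. Upper Bound

For a measurable function $\kappa:\mathbb R\to[0,1]$, define

$$r(t,\kappa)=t+E\big[\kappa(Y_1)\big(Y_1^2+2tY_1\psi(Y_1)\big)\big].$$

This function is affine in each argument, and $\mathcal T_*$ is compact. The minimax theorem gives

$$\inf_\kappa\max_{t\in\mathcal T_*}r(t,\kappa)=V_S. \tag{25}$$

Enumerate as $\kappa_1,\kappa_2,\ldots$ the compactly supported piecewise linear functions into $[0,1]$ with rational knots and values. Since $Y_1^2$ and $Y_1\psi(Y_1)$ are integrable, the infimum in (25) may be restricted to this family.

Take $\delta=N^{-3/4}$. For $j\le N$, place each $i$ in $K_j$ independently with probability $\kappa_j(y_i')$. Let $\Pi_j$ be the projection on the coordinates in $K_j$. Use the candidates $g_j(y')=y'-\Pi_jy'$ in (8), at level $\alpha/2$, and put $\lambda_j=\|\Pi_jy'\|/\sqrt N$.

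The subspace estimate $y-\Pi_jy$ is within $\sqrt\delta\,\|\xi\|$ of $y-\sqrt N\lambda_je_j$. By (10) and Appendix C-A, with probability at least $1-\alpha$ its error is bounded, simultaneously for all $j$, by

$$U_j=\left(\sup_{t\in\hat{\mathcal T}}\big[\rho(\lambda_j^2+t)-2\lambda_jtd_j\big]_+^{1/2}+\sqrt{\delta/N}\,\|\xi\|\right)^2,$$

where $\hat{\mathcal T}$ is given by (19). Select the $j$ with the smallest $U_j$. This is a validated subspace selection.

For fixed $j$, (11), Lemma 1, and the law of large numbers give, in probability,

$$\lambda_j^2\to E[\kappa_j(Y_1)Y_1^2],$$

$$\lambda_jd_j\to\sigma^{-2}E[\kappa_j(Y_1)Y_1W_1]=-E[\kappa_j(Y_1)Y_1\psi(Y_1)].$$

Together with (24), these limits yield $U_j\le\max_{t\in\mathcal T_*}r(t,\kappa_j)+o_P(1)$. By (25), $\min_jU_j\le V_S+o_P(1)$.
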